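# Weighted Cardinality Matching Inequalities and Complete Descriptions of the Disaggregated Un-capacitated Assignment Polytope for Any Number of Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

In the disaggregated formulation of the Generalized Assignment Problem (GAP), due to Murthy and Ransbotham, each variable also records how many jobs its agent receives. In the un-capacitated version, agent $i$ may take any set of at most $K_i$ of the $n$ jobs. Murthy and Ransbotham studied a complete description of the resulting polytope for $m=2$ agents. We give one for every $m$, using *Weighted Cardinality Matching* inequalities, and we determine how simple a complete description can be. Suppose that $m$ is fixed, and that each $K_i$ and the surplus $\sum_iK_i-n$ are at least a fixed positive fraction of $n$. Then 0-1 weights suffice for $m=2$, whereas for every $m\ge3$ integer weights of size $n^{\Theta(n^2)}$ are necessary and sufficient. Under the same assumptions, the smallest complete description that may use auxiliary variables has $\Theta(n^m)$ inequalities. If jobs may remain unassigned, the corresponding orders are $n^{\Theta(n^2)}$ and $\Theta(n^{m+1})$ for every fixed $m\ge2$.

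**Keywords:** Integer Programming, Generalized Assignment, Facets, Complete Description, Extension Complexity.

## 1. Introduction

The Generalized Assignment Problem (GAP) asks for a cheapest assignment of jobs $N=\{1,\dots,n\}$ to agents $M=\{1,\dots,m\}$, subject to one knapsack constraint per agent. Murthy and Ransbotham (2017) strengthened its usual formulation by splitting each agent according to its *cardinality*, the number of jobs it receives. Their cardinality matching inequalities come from the un-capacitated version, which drops the knapsack constraints and keeps a bound $K_i$ on each cardinality.

Throughout, $m\ge2$ and $1\le K_i\le n$. We write $K_{\min}=\min_iK_i$, and we assume that the *surplus* $s=\sum_iK_i-n$ is nonnegative. For $0\le k\le K_i$, let $y_{ik}=1$ if agent $i$ has cardinality $k$, and let $z_{ijk}=1$ if, in addition, it receives job $j$. The constraints are

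$$\sum_{i,k}z_{ijk}=1\qquad\forall j, \tag{1}$$

$$\sum_jz_{ijk}=ky_{ik}\qquad\forall i,k, \tag{2}$$

$$\sum_ky_{ik}=1\qquad\forall i, \tag{3}$$

$$0\le z_{ijk}\le y_{ik}\qquad\forall i,j,k. \tag{4}$$

The index $k=0$ is only a convenience, since $y_{i0}$ is a slack variable and $z_{ij0}=0$. Let $HU$ be the convex hull of the integer solutions, which we call *assignments*. Let $HU^{\le}$ be the corresponding polytope when (1) is relaxed to "$\le$".

Theorem 14 of Murthy and Ransbotham (2017) concerns a complete description of $HU$ for two agents, by inequalities with 0-1 coefficients on $z$. We improve on it in three ways.

First, we describe $HU$ for all $m$ and all $K_i$, by allowing integer weights in the cardinality matching inequalities. For $m=2$ this recovers the earlier theorem and supplies a family of equations missing from its statement.

Second, we show that the weights cannot be avoided. Let $m\ge3$ be fixed, and let $K_{\min}$ and $s$ be $\Omega(n)$. Then some facet needs an integer coefficient of size $n^{\Omega(n^2)}$, however it is written. This matches our upper bound up to the constant in the exponent.

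Third, under the same assumptions and for every fixed $m\ge2$, the least number of inequalities in a description with auxiliary variables is $\Theta(n^m)$.

The upper bounds follow from standard tools. The main work lies in the two matching lower bounds.

Section 2 reviews related work, and Section 3 gives the complete description. Section 4 constructs facets with large weights. Section 5 bounds the size of any complete description and collects the results in Theorem 9. Section 6 lists open questions.

## 2. Literature Review

Gottlieb and Rao (1990) studied multi-agent inequalities for the traditional formulation of GAP. Murthy and Ransbotham (2017, 2019) introduced the disaggregated formulation and the 2-Agent Cardinality Matching inequality. Di Francesco et al. (2021) adapted both to concentrator location.

The closest later work is Murthy (2022), which introduces $p$-Agent Cardinality Matching inequalities for facility location with all $n$ cardinalities allowed. Its abstract states that every non-trivial facet can be written with 0-1 coefficients on the assignment variables. Theorems 4 and 9 below, applied with $K_i=n$ and $n$ large, show that this property fails for $HU$ when $m\ge3$ and for $HU^{\le}$ when $m\ge2$.

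General 0-1 polytopes can have very large facet coefficients. This follows from the ill-conditioned matrices of Alon and Vu (1997), who extended a construction of Håstad (1994); see Ziegler (2000). One such matrix of order $\Theta(n)$ produces a ratio of $n^{\Theta(n)}$. We chain $\Theta(n)$ copies inside $HU$, one for each of $\Theta(n)$ cardinalities of a single agent.

Our upper bound on size is an instance of the disjunctive formulation of Balas (1998). Conforti et al. (2017) proved that formulation optimal in a different sense, namely the worst-case number of auxiliary variables. Pelleriti and Pokutta (2026) recently obtained a polynomial lower bound, tight up to logarithmic factors, for the spanning tree polytope.

Our lower bound on size uses the rectangle method of Yannakakis (1991). The inequalities we test modify the quadratic inequalities that Fiorini et al. (2015) used for the correlation polytope. Sunflowers were used to control rectangles by Lovett et al. (2022). Arguments of this kind account for a factor $n^{m-1}$ here. The last factor $n$ comes from rotating jobs through all the agents. We analyze the rotation with an argument of Hansel (1964) and a bound of Alon, reported in Huang et al. (2018).

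## 3. The Weighted Cardinality Matching Inequality

A *profile* is an integer vector $\kappa=(k_1,\dots,k_m)$ with $0\le k_i\le K_i$ and $\sum_ik_i=n$. Let $\mathcal K$ be the set of profiles. The *extension complexity* $\operatorname{xc}(P)$ of a polytope $P$ is the least number of inequalities in a linear system whose solution set projects onto $P$. Equations are not counted.

### 3.1 Disaggregation by Profiles

**Proposition 1.** *A point $(z,y)$ lies in $HU$ if and only if there are $\lambda$ and $w\ge0$ with*

$$\begin{gathered}\sum_{\kappa\in\mathcal K}\lambda_\kappa=1,\qquad \sum_iw_{ij\kappa}=\lambda_\kappa,\qquad \sum_jw_{ij\kappa}=k_i\lambda_\kappa,\\ y_{ik}=\sum_{\kappa:k_i=k}\lambda_\kappa,\qquad z_{ijk}=\sum_{\kappa:k_i=k}w_{ij\kappa}.\end{gathered} \tag{5}$$

*Hence $\operatorname{xc}(HU)\le mn|\mathcal K|$.*

**Proof:** Every assignment extends to a solution of (5), and by convexity so does every point of $HU$. Conversely, (5) implies $\lambda\ge0$, and $w_{\cdot\cdot\kappa}=0$ whenever $\lambda_\kappa=0$. If $\lambda_\kappa>0$, then $w_{\cdot\cdot\kappa}/\lambda_\kappa$ lies in a transportation polytope whose vertices are the assignments with profile $\kappa$. Thus $(z,y)$ is a convex combination of assignments. □

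### 3.2 A Complete Description in the Original Variables

**Definition 1.** Let $h_{ijk}\ge0$ and $g_{ik}$ be integers. The inequality

$$\sum_{i,j,k}h_{ijk}z_{ijk}\ \ge\ \sum_{i,k}g_{ik}y_{ik} \tag{6}$$

is a *Weighted Cardinality Matching (WCM) inequality* if, for every profile $\kappa$, there are prices $\pi\in\mathbb Z^m$ with

$$\sum_{j\in N}\min_{i\in M}\,(h_{ijk_i}+\pi_i)\ \ge\ \sum_{i\in M}(g_{ik_i}+k_i\pi_i). \tag{7}$$

Its *height* is $\max h_{ijk}$.

After (2) and (3) are used, the cardinality matching inequalities of Murthy and Ransbotham take the form (6). There $h$ is the 0-1 indicator of what they call hidden assignments.

**Theorem 2.** *Let $D\le m(n+1)^2$ be the number of variables. Constraints (1)–(4) and the WCM inequalities of height at most $2(n+m)^{D/2}$ completely describe $HU$.*

**Proof:** Fix a profile. By duality and total unimodularity for the transportation problem, the minimum of the left side of (6) over assignments with this profile equals

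$$\max_{\pi\in\mathbb Z^m}\Big(\sum_j\min_i(h_{ijk_i}+\pi_i)-\sum_ik_i\pi_i\Big).$$

So an inequality (6) with integer data and $h\ge0$ is valid if and only if it is a WCM inequality.

Let $C$ be the cone generated by the assignments. Then $HU$ is the intersection of $C$ with (3). Let $V$ be the matrix whose rows are the assignments, and let $r$ be its rank. By Cramer's rule, the span of $C$ is defined by equations whose nonzero coefficients are, up to sign, minors of $V$. Choose $r$ linearly independent columns of $V$. Each facet of $C$ is spanned by $r-1$ rows. It is therefore defined by a homogeneous inequality, supported on these columns, whose coefficients are again minors up to sign.

Each row of $V$ has $n+m$ ones. By Hadamard's inequality, all minors have absolute value at most $\Delta=\lfloor(n+m)^{D/2}\rfloor$. Write each equation as two inequalities. To every inequality add $\Delta$ times the sum of the equations (2). The results are valid inequalities (6) with $0\le h\le2\Delta$, and together with (2) and (3) they define $HU$. □

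### 3.3 The Description when $m=2$

**Proposition 3.** *For $m=2$, the polytope $HU$ is described by (1)–(4) and*

$$z_{1jk}+z_{2,j,n-k}=y_{1k}=y_{2,n-k}\qquad\forall j\in N,\ 0\le k\le n, \tag{8}$$

*where variables with an index out of range are zero. In particular, WCM inequalities of height at most 1 suffice.*

**Proof:** Either cardinality determines the profile. So $\lambda$ and $w$ in (5) are original variables, and (5) with $w\ge0$ is equivalent to (1)–(4) and (8). Each equation in (8) is a pair of valid inequalities. In each, the $z$-coefficients lie all in $\{0,1\}$ or all in $\{0,-1\}$. In the latter case, add the sum of the equations (2). □

Consider inequality (48) of Murthy and Ransbotham (2017), with thresholds $c$ and $n-c$, as their proof presupposes. By (1)–(3), it is equivalent to

$$\sum_{k<c}(z_{1jk}+z_{2,j,n-k})\ \ge\ \sum_{k<c}(z_{1j'k}+z_{2,j',n-k}) \tag{9}$$

for two jobs $j\ne j'$. Their Theorem 14, read literally, needs a small repair.

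**Example 1.** Let $n=10$ and $K_1=K_2=6$. Set $y_{1,5}=1$ and $y_{2,4}=y_{2,6}=1/2$, set the other $y$ variables to zero, and let $z_{ijk}=ky_{ik}/10$. This point satisfies (1)–(4). It also satisfies (9), since $z$ does not depend on $j$. It violates $y_{1,5}=y_{2,5}$, so it is not in $HU$. □

It is enough to add the equations $y_{1k}=y_{2,n-k}$. Indeed, (1) and (9) make $z_{1jk}+z_{2,j,n-k}$ independent of $j$. Summing over $j$ and using (2) then gives (8).

## 4. Facets with Large Weights when $m\ge3$

In this section and the next we specify faces of $HU$ by conditions of three kinds:

- an agent does not have a given cardinality;
- an agent does not receive a given job;
- if an agent has a given cardinality, then it receives (or does not receive) a given job.

Each condition makes some of the inequalities (4) tight. Hence the assignments satisfying any set of such conditions are the vertices of a face.

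Let $\chi(p)$ be the largest absolute value of an entry in the inverse of an invertible 0-1 matrix of order $p$. Alon and Vu (1997) proved that

$$\chi(p)=p^{(1/2+o(1))p}. \tag{10}$$

### 4.1 Construction of the Face

Let $m\ge3$ and $p=\lfloor\min(K_{\min},s)/15\rfloor\ge2$. For a vector $x$ and a set $S$, write $x(S)=\sum_{j\in S}x_j$.

Take a matrix attaining $\chi(p)$, and view its rows as sets $A_1,\dots,A_p\subseteq\{1,\dots,p\}$. Order the rows so that the solution of

$$x(A_1)=1,\qquad x(A_2)=\dots=x(A_p)=0$$

has an entry of absolute value $\chi(p)$. Put $A_+=\{j:x_j>0\}$ and $\rho=x(A_+)$. If $x_j<0$, then $j$ lies in some $A_r$, and $0\le x(A_r)\le\rho+x_j$. Therefore $\rho\ge\chi(p)$.

Choose a set $J$ of $3p-1$ jobs. It consists of two disjoint copies $J^0,J^1$ of $\{1,\dots,p\}$ and further jobs $j_1,\dots,j_{p-1}$. Let $A_r^k$, $A_+^k$ and $x^k$ denote the copies of $A_r$, $A_+$ and $x$ in $J^{k\bmod2}$, with $x^k$ zero elsewhere. Form a list $S_0,\dots,S_{4p-1}$ of subsets of $J$, consisting of

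- $S_0=S_1=\emptyset$;
- the $2p$ *row sets* $A_r^0$ and $A_r^1$;
- the sets $\{j_r\}$ and $L_r=\{j_r\}\cup A_+^r\cup A_1^{r+1}$, for $1\le r<p$.

Choose a profile $\mu$ with $3p\le\mu_i\le K_i-5p$ for $i=1,2$, and with $\mu_m\ge9p$. One exists because each range is nonempty, the lower bounds sum to $15p\le n$, and the upper bounds sum to $n+s-10p\ge n$.

For $0\le k\le5p$ and $0\le l<4p$, an assignment has *type* $(k,l)$ if

- its profile is $\mu+(k,l,0,\dots,0,-k-l)$;
- the jobs of $S_l$ go to agent 1, and those of $J\setminus S_l$ go to agent 2.

Every type occurs. The assignments having a type are the vertices of a face $F$. To see this, restrict the cardinalities of agents $1,\dots,m-1$, deny the jobs of $J$ to agents $3,\dots,m$, and let the cardinality of agent 2 prescribe its share of $J$.

Let $v(k,l)$ be the average of all assignments of type $(k,l)$. Let $f$ be any affine function, with coefficient $h_{ijk}$ on $z_{ijk}$. For $j\in J$ define

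$$u_k(j)=h_{1,j,\mu_1+k}-\frac1{|N\setminus J|}\sum_{j'\in N\setminus J}h_{1,j',\mu_1+k}. \tag{11}$$

At $v(k,l)$, agent 1 receives the fraction $(\mu_1+k-|S_l|)/|N\setminus J|$ of each job outside $J$. Its variables therefore contribute $u_k(S_l)$ plus a function of $k$. By the same symmetry, agent 2 contributes a function of $l$, agent $m$ a function of $k+l$, and every other agent a constant. Thus, for suitable numbers $\alpha,\beta,\gamma$,

$$f(v(k,l))=u_k(S_l)+\alpha_k+\beta_l+\gamma_{k+l}. \tag{12}$$

### 4.2 Size of the Coefficients

**Theorem 4.** *Let $m\ge3$ and $p=\lfloor\min(K_{\min},s)/15\rfloor\ge2$. Then $HU$ has a facet with the following property. Every inequality that defines it and has integer $z$-coefficients has a $z$-coefficient of absolute value at least*

$$\frac{\chi(p)^{p-1}}{4pn}.$$

**Proof:** Let $Z$ consist of the points $v(k,l)$ for which one of the following holds:

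a) $l\in\{0,1\}$;

b) $0\le k\le p$ and $S_l$ is a row set, excluding the case in which $k\ge1$ and $S_l=A_1^k$;

c) for some $r$, the set $S_l$ is $\{j_r\}$ or $L_r$, and $k\in\{r,r+1\}$.

Let $v^*$ be the point $v(1,l)$ with $S_l=A_1^1$.

*Step 1: some facet contains $Z$ but not $v^*$.* On $J^0\cup J^1$, put $u_k^*=\rho^{k-1}x^k$ for $1\le k\le p$, and $u_k^*=0$ for the other $k$. Put $u_k^*(j_r)=0$ if $k\in\{r,r+1\}$, and let it be a large positive constant otherwise. Put $\beta_l^*=-\rho^r$ if $S_l=L_r$, and $\beta_l^*=0$ for the other $l$. The linear function

$$f^*=\sum_{k=0}^{5p}\sum_{j\in J}u_k^*(j)\,z_{1,j,\mu_1+k}+\sum_{l=0}^{4p-1}\beta_l^*\,y_{2,\mu_2+l}$$

equals $u_k^*(S_l)+\beta_l^*$ on every assignment of type $(k,l)$.

This value is zero if $S_l$ is empty. If $S_l$ is a row set, it is $\rho^{k-1}$ when $1\le k\le p$ and $S_l=A_1^k$, and zero otherwise. It is zero in case c), because $u_r^*(L_r)=u_{r+1}^*(L_r)=\rho^r$. In all remaining cases the large constant makes it positive.

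Hence $F\cap\{f^*=0\}$ is a face of $HU$ that contains $Z$ but not $v^*$. A proper face is the intersection of the facets containing it, so one of these facets misses $v^*$.

*Step 2: this facet has a large coefficient.* Let $f\ge0$ define the facet, with integer $z$-coefficients $h$. Then $f$ vanishes on $Z$, and $f(v^*)>0$. By (12) and a),

$$\alpha_k+\beta_0+\gamma_k=0=\alpha_k+\beta_1+\gamma_{k+1}\qquad(0\le k\le5p).$$

So $\gamma_{k+1}-\gamma_k$ is a constant $\delta$ on this range. With $\beta_l'=\beta_l-\beta_0+l\delta$, equation (12) becomes

$$f(v(k,l))=u_k(S_l)+\beta_l'\qquad(0\le k\le p,\ 0\le l<4p).$$

Let $1\le k\le p$. By b), the vector $u_k-u_0$ sums to zero on every row set other than $A_1^k$. The matrix is invertible, so

$$u_k-u_0=\theta_kx^k\ \text{ on }J^0\cup J^1,\qquad\text{where }\theta_k=(u_k-u_0)(A_1^k).$$

Moreover $\theta_1=f(v^*)>0$.

By c), the vector $u_{r+1}-u_r$ sums to zero on $\{j_r\}$ and on $L_r$, and hence on $A_+^r\cup A_1^{r+1}$. This says that $\theta_{r+1}=\rho\theta_r$. Consequently $\theta_p=\rho^{p-1}\theta_1$.

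By (11), $|N\setminus J|\,\theta_1$ is an integer, so $\theta_1\ge1/n$. Also by (11), $\theta_p\le4p\max|h_{ijk}|$. Since $\rho\ge\chi(p)$, the bound follows. □

## 5. The Size of a Complete Description

We now show that system (5) has optimal size, up to a constant factor, whenever $m$ is fixed and $K_{\min}=\Omega(n)$. Until Section 5.4, assume that $3m^2\le K_1\le\dots\le K_m$. Put $d=m-1$ and

$$q_i=\Big\lfloor\frac{\min(K_i,s)}{3m^2}\Big\rfloor\quad(i\le d),\qquad T=\prod_{i=1}^d\{0,\dots,q_i\},\qquad \ell=\Big\lfloor\frac{K_1}{3m}\Big\rfloor.$$

Every profile has $\max(0,K_i-s)\le k_i\le K_i$, and it is determined by its first $d$ entries. Also $K_1/(3m)\ge2$. Hence

$$|\mathcal K|\le(3m^2)^d|T|,\qquad \ell\ge\frac{2K_1}{9m}. \tag{13}$$

### 5.1 Construction of the Inequalities

We identify the agents with $\mathbb Z_m$ and reserve three groups of jobs. For $t\in T$, an assignment of *type* $t$ treats them as follows.

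1. The *counter job* $(i,u)$, where $i\le d$ and $1\le u\le q_i$, goes to agent $i$ if $u\le t_i$, and to agent $m$ otherwise.
2. The *link job* $(i,i',u)$, where $i<i'\le d$ and $0\le u\le q_i$, goes to agent $i'$ if $u=t_i$, and to agent $i$ otherwise.
3. The *rotating jobs* $[\nu,e]$, where $1\le\nu\le\ell$ and $e\in\mathbb Z_m$, are divided so that every agent receives $\ell$ of them.

Of the reserved jobs, agent $i\le d$ receives $n_i-q_i+t_i$, and agent $m$ receives $n_m-\sum_it_i$, where

$$n_i=\ell+(d-i+1)q_i+i-1,\qquad n_m=\ell+\sum_{i\le d}q_i.$$

Our choices give $n_i\le K_i/m$ for all $i\in M$. The number of reserved jobs is therefore $n_0=\sum_{i\in M}n_i-\sum_iq_i\le n$. Since $\sum_iq_i\le s$, we also have $\sum_{i\in M}(K_i-n_i)\ge n-n_0$.

We can thus fix one distribution of the other jobs that gives at most $K_i-n_i$ of them to agent $i$. We make it part of the definition of every type. All assignments of type $t$ are then feasible, and agent $i\le d$ has cardinality $\mu_i+t_i$ for a constant $\mu_i$.

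For $\tau\in\mathbb Z_m^\ell$, let $v(t,\tau)$ be the assignment of type $t$ that sends $[\nu,e]$ to agent $e+\tau_\nu$. For $\sigma\in\mathbb Z_m^\ell$, put $\Gamma(\sigma)=\sigma+\{0,1\}^\ell$.

A *marking* is a set $Q$ of pairs $(i,u)$ with $i\le d$ and $0\le u\le q_i$. We identify $t\in T$ with the $d$-element set $\{(i,t_i):i\le d\}$, and write $X(t)=|t\cap Q|$.

**Proposition 5.** *For every marking $Q$ and every $\sigma\in\mathbb Z_m^\ell$, there is an affine function $f_{Q,\sigma}$, nonnegative on $HU$, such that for all $t\in T$ and $\tau\in\Gamma(\sigma)$,*

$$f_{Q,\sigma}(v(t,\tau))=\big(X(t)-1\big)\Big(X(t)-\frac{|\{\nu:\tau_\nu\ne\sigma_\nu\}|}{\ell}\Big). \tag{14}$$

**Proof:** Call agent $e+\sigma_\nu$ the *home* of $[\nu,e]$. Consider the assignments, of any type, in which every rotating job either stays at home or *moves* to the next agent in cyclic order.

These are the vertices of a face $F_\sigma$. Indeed, restrict each agent $i\le d$ to the cardinalities $\mu_i,\dots,\mu_i+q_i$, and restrict each job to its one or two permitted agents. Let the cardinality of agent $i$ prescribe which jobs $(i,u)$ and $(i,i',u)$ it receives. Counting then forces exactly $\ell$ rotating jobs on every agent.

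Each agent is the home of $\ell$ jobs. At a vertex of $F_\sigma$, it therefore gains as many moved jobs as it loses. Going around the cycle, all agents receive the same number $\phi$ of moved jobs, and $0\le\phi\le\ell$. At the vertices of $F_\sigma$ we have, for $i\le d$ and $i<i'\le d$,

$$\begin{aligned}\mathbf 1[t_i=u]&=y_{i,\mu_i+u},\\ \mathbf 1[t_i=u,\ t_{i'}=u']&=z_{i',(i,i',u),\mu_{i'}+u'},\\ \phi\,\mathbf 1[t_i=u]&=\sum_{j\text{ with home }i-1}z_{i,j,\mu_i+u}.\end{aligned}$$

Thus $X$, $X^2$, $\phi$ and $\phi X$ all agree with linear functions at these vertices. So does $(X-1)(X-\phi/\ell)$. This product is nonnegative, because $X$ is an integer and $0\le\phi/\ell\le1$.

Add to this linear function a large multiple of an affine function that vanishes on $F_\sigma$ and is positive at all other vertices. The sum is nonnegative on $HU$. Finally, if $\tau\in\Gamma(\sigma)$, then $v(t,\tau)$ lies in $F_\sigma$ and has $\phi=|\{\nu:\tau_\nu\ne\sigma_\nu\}|$. □

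### 5.2 Two Counting Bounds

Choose $Q$ at random, marking each pair independently with probability $1/m$. Call a set $B\subseteq T$ *clean* if no $t\in B$ has $X(t)=1$.

A *sunflower* is a family of sets whose pairwise intersections all equal one set, the *core*. Its *petals* are the members with the core removed. Erdős and Rado (1960) proved that, for $r\ge1$, any family of more than $d!\,r^d$ distinct $d$-element sets contains a sunflower with $r+1$ members.

**Proposition 6.** *For every $B\subseteq T$,*

$$\sum_{t\in B}\Pr[B\text{ is clean}\mid X(t)=0]\le(d!)^2m^d.$$

**Proof:** Denote the summand by $\psi(t)$, and put $\eta=1-1/m$. Suppose that $t$ belongs to a sunflower in $B$ with $r+1$ members. Given $X(t)=0$, the core is unmarked, and the other $r$ petals are marked independently.

A petal of size $e$, where $1\le e\le d$, has exactly one mark with probability $e\eta^{e-1}/m$. This is at least $1/m$, since $e\eta^{e-1}$ is nondecreasing for integers $1\le e\le m$. Hence $\psi(t)\le\eta^r$.

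It follows that $\{t\in B:\psi(t)>\eta^r\}$ contains no sunflower with $r+1$ members, so it has at most $d!\,r^d$ elements. Therefore

$$\begin{aligned}\sum_{t\in B}\psi(t)&=\int_0^1|\{t\in B:\psi(t)>\theta\}|\,d\theta\le\sum_{r\ge1}(\eta^{r-1}-\eta^r)\,d!\,r^d\\ &\le\frac{(d!)^2}{m}\sum_{r\ge1}\binom{r+d-1}{d}\eta^{r-1}=(d!)^2m^d.\qquad\square\end{aligned}$$

The next proof combines Alon's polynomial bound with Hansel's averaging argument. We give both in full, since $m$ need not be prime.

**Proposition 7.** *For each $\sigma\in\mathbb Z_m^\ell$, let $U(\sigma)$ and $V(\sigma)$ be disjoint subsets of a finite set. Suppose that $U(\sigma)\cap V(\tau)\ne\emptyset$ whenever $\tau\in\Gamma(\sigma)\setminus\{\sigma\}$. Then the average of $|U(\sigma)|+|V(\sigma)|$ over $\sigma$ is at least $\ell/m$.*

**Proof:** Call $I\subseteq\mathbb Z_m^\ell$ *independent* if it has no two distinct members $\sigma,\tau$ with $\tau\in\Gamma(\sigma)$. Let $\omega$ be a primitive $m$-th root of unity. The polynomial

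$$P_\sigma(\xi)=\prod_{\nu=1}^{\ell}\prod_{c=2}^{m-1}(\xi_\nu-\omega^{\sigma_\nu+c})$$

is nonzero at $(\omega^{\tau_1},\dots,\omega^{\tau_\ell})$ exactly when $\tau\in\Gamma(\sigma)$. For independent $I$, the polynomials $P_\sigma$ with $\sigma\in I$ are therefore linearly independent. They have degree at most $m-2$ in each variable, so $|I|\le(m-1)^\ell$.

Let $W$ be a uniformly random subset of the finite set. The vectors $\sigma$ with $U(\sigma)\subseteq W$ and $V(\sigma)\cap W=\emptyset$ form an independent set. Taking its expected size gives

$$m^{-\ell}\sum_\sigma2^{-|U(\sigma)|-|V(\sigma)|}\le(1-1/m)^\ell\le2^{-\ell/m}.$$

Jensen's inequality completes the proof. □

### 5.3 Optimality of the Disaggregation by Profiles

We use the following theorem of Yannakakis (1991); see Theorems 3 and 4 of Fiorini et al. (2015). Let $P$ be a polytope of positive dimension. Form a matrix by evaluating finitely many affine functions, each nonnegative on $P$, at finitely many points of $P$. Then the set of positive entries is a union of at most $\operatorname{xc}(P)$ *rectangles*, each a product of a set of rows and a set of columns.

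**Theorem 8.** *If $m\ge2$ and $K_{\min}\ge3m^2$, then*

$$m^{-5m}K_{\min}|\mathcal K|\ \le\ \operatorname{xc}(HU)\ \le\ mn|\mathcal K|.$$

**Proof:** The upper bound is Proposition 1. For the lower bound, consider the matrix with rows $(Q,\sigma)$, columns $(t,\tau)$ and entries $f_{Q,\sigma}(v(t,\tau))$. Write its set of positive entries as the union of rectangles $\mathcal A_r\times\mathcal B_r$, $1\le r\le R$, where $R\le\operatorname{xc}(HU)$. Define

$$B_r(\sigma)=\{t:(t,\sigma)\in\mathcal B_r\},\qquad B_r^*(\sigma)=\bigcup_{\tau\in\Gamma(\sigma)}B_r(\tau).$$

These sets do not depend on $Q$. The entry (14) is zero when $X(t)=1$, and no rectangle contains a zero entry. Hence

$$(Q,\sigma)\in\mathcal A_r\quad\Longrightarrow\quad B_r^*(\sigma)\text{ is clean for }Q. \tag{15}$$

Fix $Q$ and $t$ with $X(t)=0$, and put

$$\begin{aligned}U(\sigma)&=\{r:t\in B_r^*(\sigma)\text{ and }(Q,\sigma)\in\mathcal A_r\},\\ V(\sigma)&=\{r:t\in B_r(\sigma)\text{ and }B_r(\sigma)\text{ is clean for }Q\}.\end{aligned}$$

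By (14), the entry in row $(Q,\sigma)$ and column $(t,\sigma)$ is zero. So $U(\sigma)$ and $V(\sigma)$ are disjoint.

If $\tau\in\Gamma(\sigma)\setminus\{\sigma\}$, then the entry in row $(Q,\sigma)$ and column $(t,\tau)$ is positive, so it lies in some rectangle $r$. Then $r\in U(\sigma)$. By (15), the subset $B_r(\tau)$ of $B_r^*(\sigma)$ is clean, so $r\in V(\tau)$ as well.

Proposition 7 now applies. Together with (15) it gives

$$\frac\ell m\le m^{-\ell}\sum_\sigma\sum_{r=1}^R\Big(\mathbf 1[t\in B_r^*(\sigma),\ B_r^*(\sigma)\text{ clean}]+\mathbf 1[t\in B_r(\sigma),\ B_r(\sigma)\text{ clean}]\Big).$$

For each $t$, take the expectation over $Q$ conditional on $X(t)=0$. Then sum over $t\in T$, and apply Proposition 6 to each of the sets $B_r^*(\sigma)$ and $B_r(\sigma)$. The result is

$$|T|\,\ell/m\le2R\,(d!)^2m^d.$$

By (13) and the inequality $d!\le(m/2)^d$,

$$R\ge\frac{K_1|\mathcal K|}{9m^2(3m^3)^d(d!)^2}\ge\frac{K_1|\mathcal K|}{9(3/4)^d\,m^{5m-3}}\ge\frac{K_1|\mathcal K|}{m^{5m}}.$$

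The last step uses $9(3/4)^d<8\le m^3$. □

### 5.4 Complete Descriptions when $m$ is Fixed

To treat $HU^{\le}$, give the unassigned jobs to a dummy agent $m+1$ with $K_{m+1}=n$. The WCM inequalities for $HU^{\le}$ are those of this enlarged instance in which all coefficients of the dummy are zero.

**Theorem 9.** *Fix $m\ge2$ and $\varepsilon>0$, and suppose that $K_{\min}\ge\varepsilon n$. The following hold as $n\to\infty$, with implied constants depending only on $m$ and $\varepsilon$.*

*a) Suppose that $s\ge\varepsilon n$. The least bound on the height for which the WCM inequalities and (1)–(4) completely describe $HU$ is at most 1 if $m=2$, and is $n^{\Theta(n^2)}$ if $m\ge3$.*

*b) Suppose that $s\ge\varepsilon n$. Then $\operatorname{xc}(HU)=\Theta(n^m)$.*

*c) For $HU^{\le}$, with (1) relaxed, the least bound on the height is $n^{\Theta(n^2)}$, and $\operatorname{xc}(HU^{\le})=\Theta(n^{m+1})$.*

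**Proof:** The upper bounds in a) are Proposition 3 and Theorem 2. For $m\ge3$, every complete description contains an inequality defining the facet of Theorem 4. Here $p=\Theta(n)$, so (10) gives the lower bound.

For b), we have $|\mathcal K|\le(n+1)^{m-1}$. Distinct types in Section 5.1 have distinct profiles, so $|\mathcal K|\ge|T|=\Omega(n^{m-1})$. Now apply Theorem 8.

For c), the enlarged instance has $m+1\ge3$ agents and surplus $\sum_{i\le m}K_i\ge\varepsilon n$. Its polytope projects onto $HU^{\le}$, so Proposition 1 gives the upper bound on size. The proof of Theorem 2 applies directly to $HU^{\le}$, whose vertices have at most $n+m$ ones. This gives the upper bound on height.

For the lower bounds, make the dummy the last agent in Sections 4 and 5. The conditions defining $F$ and $F_\sigma$ mention the last agent only to deny it certain jobs. For the dummy, this means that the relaxed constraint (1) is tight for those jobs. Hence $F$ and $F_\sigma$ are faces of $HU^{\le}$. Neither $f^*$ nor the linear function constructed on $F_\sigma$ uses a variable of the last agent, and (12) holds with $\gamma=0$. The proofs of Theorems 4 and 8 therefore apply to $HU^{\le}$, with $m+1$ in place of $m$. □

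## 6. Concluding Remarks and Future Research Possibilities

Weighted Cardinality Matching inequalities describe the un-capacitated polytope for any number of agents. For fixed $m$, with $K_{\min}$ and $s$ proportional to $n$, we have found the order of the logarithm of the weights required and the order of the smallest extended formulation. In this range, the two-agent description with 0-1 weights has no counterpart for three or more agents. Both lower bounds also hold for the capacitated GAP in the worst case, because unit resource requirements and capacities $K_i$ make the knapsack constraints redundant.

Several questions remain open. The description in Theorem 2 contains redundant inequalities, and we do not characterize which WCM inequalities define facets. The bounds in Theorem 8 differ by the factor $m^{5m+1}n/K_{\min}$, so they do not settle the size when $m$ grows or when some $K_i$ is much smaller than $n$. For computation, it would be useful to know how closely WCM inequalities of small height approximate $HU$.
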